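# Robust growth under covariance uncertainty: dimension-free bounds and large-market limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $d$ assets whose prices are stable in a bounded convex domain $E$, with unknown drift and with covariance known only to lie between $\theta I$ and $\Theta I$. The robust growth rate of this market is the principal eigenvalue of Pucci's maximal operator. We show that it equals $\max\{\theta^2\lambda_1/\Theta,\ \theta/(2T)\}$ up to a universal factor, where $\lambda_1$ is the Dirichlet eigenvalue of $-\frac12\Delta$ in $E$ and $T$ is the largest expected exit time of Brownian motion. Each term is earned by an explicit strategy. When $\lambda_1T\theta/\Theta\to\infty$, the first term is asymptotically exact and a fractional Kelly strategy is asymptotically optimal. As $\Theta\to\infty$, the rate tends to a limit between $\theta/(2T)$ and $2\theta/T$, and both constants are best possible over all dimensions. For state-dependent bounds on arbitrary domains, we compare the problem with a viscous Hamilton–Jacobi inequality, with a dimension-free error. This gives the exact large-market rate for assets with a common local variance band and for volatility-stabilized markets.

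## 1. Introduction

This paper asks how fast wealth can be made to grow, and by which strategy, when neither the drift nor the covariance of a large number of assets is known. The investor knows only that prices are stable in a domain $E\subset\mathbb R^d$ and that their covariance lies between two bounds. For a known covariance, Kardaras and Robertson [17] showed that the best guaranteed growth rate is a generalized principal eigenvalue. Bayraktar and Huang [4] let the covariance range over $\theta I\le c\le\Theta I$, and identified the rate with the principal eigenvalue $\lambda^*(E)$ of Pucci's maximal operator. Their theorem leaves the investor with a fully nonlinear eigenvalue problem in as many variables as there are assets. We want to know how large the rate is, what the uncertainty costs, and what to hold.

Later work on robust growth has added an invariant density [18], long-only constraints [16] and stochastic factors [5, 15]. In those papers the covariance is a given function of the prices and factors. On the analytic side, the eigenvalue theory of Pucci's operator is developed in [9, 28], and comparison with the Laplacian gives $\lambda^*\le\theta\lambda_1$. Blanc [7] derives lower bounds from radial barriers, and special domains in dimensions two and three are treated in [6, 24]. The closest precursor of our result is due to Armstrong and Trokhimtchouk [1]. Using powers of the Gaussian, they place the self-similar decay exponent of Pucci's parabolic equation between $d\theta/(2\Theta)$ and $(d-1)\theta/(2\Theta)+1/2$. We know of no earlier two-sided estimate of $\lambda^*$ on general convex domains with constants independent of $d$ and $\Theta/\theta$.

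Our main result, Theorem 3.1, is such an estimate. For constant bounds and every bounded convex domain $E$,

$$
\max\Big\{\frac{\theta^2}{\Theta}\lambda_1(E),\frac{\theta}{2T(E)}\Big\}\le\lambda^*(E)\le 610\,\max\Big\{\frac{\theta^2}{\Theta}\lambda_1(E),\frac{\theta}{2T(E)}\Big\}.
$$

Thus two linear problems determine the nonlinear one up to a universal factor. The first term is earned by holding the fraction $\theta/\Theta$ of the portfolio that would be optimal for a known covariance $\theta I$. The second is earned by the portfolio generated by the square root of the expected exit time.

When $\lambda_1T$ is much larger than $\Theta/\theta$, we obtain $\lambda^*\sim(\theta^2/\Theta)\lambda_1$ (Theorem 3.2). Such a market behaves as if its variance were $\theta^2/\Theta$, which is below every admissible variance. For fixed $\theta$ and $\Theta$, this regime includes every convex body in John position as $d\to\infty$. If the upper bound on the covariance is removed, the rate lies between $\theta/(2T)$ and $2\theta/T$, with optimal constants (Theorem 3.3).

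The lower bounds follow from classical concavity theorems, so the work lies in the upper bounds. The growth of a generated portfolio is a gain from the curvature of the generating function minus a penalty for the variance of the position. The penalty involves only one direction. By raising the covariance in that direction alone, the market can keep the gain near its minimum and push the penalty to its maximum. We make this quantitative by adding a one-dimensional martingale to Brownian motion, and then applying the Prékopa–Leindler and Gaussian correlation inequalities. The same observation gives a comparison theorem for state-dependent bounds on arbitrary domains (Theorem 4.1), from which we compute two exact large-market limits.

Section 2 describes the market. Section 3 treats constant bounds on convex domains, and Section 4 treats general bounds. The appendices contain the min–max identity for matrix bounds and the examples showing optimality.

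### 1.1. Notation

- $\mathbb S^d$ is the space of symmetric matrices, with the usual order and the operator norm $\|\cdot\|$. For $A\le B$, $[A,B]:=\{c\in\mathbb S^d: A\le c\le B\}$. A prime denotes transposition.
- $W$ is a standard Brownian motion started at $0$, and $\gamma_t$ is the density of $W_t$.
- For a bounded convex domain $E$, $\lambda_1=\lambda_1(E)$ is the first Dirichlet eigenvalue of $-\frac12\Delta$, and $u_E>0$ is its eigenfunction, with $\int u_E^2=1$.
- $w_E(x)$ is the expected exit time of $x+W$ from $E$, so that $\frac12\Delta w_E=-1$. We set $T=T(E):=\max w_E$.
- $C$ denotes a universal constant.

## 2. The set-up

Let $E\subset\mathbb R^d$ be a domain, and fix $x_0\in E$.

**Assumption 2.1.** The bounds $\underline c,\bar c:E\to\mathbb S^d$ are locally Lipschitz, and $0<\underline c<\bar c$ in $E$.

Let $\mathcal C$ be the set of smooth $c:E\to\mathbb S^d$ with $\underline c\le c\le\bar c$. For $c\in\mathcal C$, let $\mathbb Q^c$ be the law of the driftless diffusion with covariance $c$, started at $x_0$ and killed on leaving $E$.

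### 2.1. Asymptotic growth rate

Let $\Pi$ consist of the laws $\mathbb P$ with the following properties: the coordinate process $X$ never leaves $E$, the family $(X_t)_{t\ge0}$ is tight in $E$, and $\mathbb P$ is locally absolutely continuous with respect to some $\mathbb Q^c$. Tightness is what we mean by stability.

A strategy $\pi$ is a predictable process, $X$-integrable under every $\mathbb P\in\Pi$, giving the holdings per unit of wealth. Its wealth solves $dV^\pi=V^\pi\pi'\,dX$ with $V^\pi_0=1$. Its growth rate is

$$
g(\pi;\mathbb P):=\sup\Big\{\gamma:\ \lim_{t\to\infty}\mathbb P\big[t^{-1}\log V^\pi_t\ge\gamma\big]=1\Big\}.
$$

Let $H_\lambda(E)$ be the set of positive $\eta\in C^2(E)$ such that

$$
\tfrac12\operatorname{Tr}\big(c\,D^2\eta(x)\big)+\lambda\eta(x)\le0\qquad\text{for all }x\in E,\ c\in[\underline c(x),\bar c(x)],\tag{2.1}
$$

and put $\lambda^*(E):=\sup\{\lambda:H_\lambda(E)\ne\varnothing\}$. In terms of $\phi=\log\eta$, inequality (2.1) reads

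$$
\tfrac12\operatorname{Tr}(c\,D^2\phi)+\tfrac12\nabla\phi'c\nabla\phi+\lambda\le0.\tag{2.2}
$$

The strategy *generated* by $\eta$ is $\pi=\nabla\phi(X)$; see Fernholz [11]. If $\eta\in H_\lambda(E)$, Itô's formula and (2.2) give

$$
\log V_t^\pi\ge\lambda t+\phi(X_t)-\phi(x_0).\tag{2.3}
$$

By tightness, $g(\pi;\mathbb P)\ge\lambda$ for every $\mathbb P\in\Pi$. Inequality (2.3) also holds for any continuous semimartingale in $E$ whose covariance rate stays between the bounds, Markovian or not.

### 2.2. The problem

**Proposition 2.1.** *Under Assumption 2.1,*

$$
\lambda^*(E)=\sup_\pi\inf_{\mathbb P\in\Pi}g(\pi;\mathbb P)=\inf_{\mathbb P\in\Pi}\sup_\pi g(\pi;\mathbb P).
$$

For scalar bounds on a convex domain, this is the result of [4], stated there for a class of laws containing the stable ones. Appendix A gives the routine extension to matrix bounds. Our problem is to evaluate $\lambda^*(E)$, with errors that do not deteriorate as $d$ grows, and to find strategies that achieve it.

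## 3. The dimension-free result

In this section $E$ is a bounded convex domain, $\underline c=\theta I$ and $\bar c=\Theta I$, where $0<\theta<\Theta$ are constants. We write $K:=\Theta/\theta$. Dividing both bounds by $\theta$ divides $\lambda^*$ by $\theta$, so proofs may assume $\theta=1$.

We use the following published results.

- **(F1)** $u_E$ is log-concave [8], and $\sqrt{w_E}$ is concave [19, 23].
- **(F2)** (Prékopa–Leindler; see [8].) Let $f_0,f_1,f_2\ge0$ be measurable and $\alpha\in(0,1)$. If $f_0(\alpha z_1+(1-\alpha)z_2)\ge f_1(z_1)^\alpha f_2(z_2)^{1-\alpha}$ for all $z_1,z_2$, then $\int f_0\ge(\int f_1)^\alpha(\int f_2)^{1-\alpha}$. Consequently, marginals of log-concave functions are log-concave, and Gaussian measures are log-concave.
- **(F3)** (Gaussian correlation inequality [21, 29].) If $f_1,f_2\ge0$ are even and log-concave, then $\int f_1f_2\gamma_t\ge\int f_1\gamma_t\int f_2\gamma_t$. This follows from the statement for symmetric convex sets by integrating over level sets.

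### 3.1. Two explicit strategies

The first lemma allows a general reference covariance, for use in Section 4.

**Lemma 3.1.** *Suppose that the bounds are $\theta a(x)$ and $\Theta a(x)$. If $u\in C^2(E)$ is positive and log-concave, and $\frac12\operatorname{Tr}(aD^2u)=-\lambda u$, then $u^{\theta/\Theta}\in H_{\lambda\theta^2/\Theta}(E)$.*

*Proof.* Let $\phi=(\theta/\Theta)\log u$. Since $D^2\phi\le0$, every admissible $c$ satisfies

$$
\operatorname{Tr}(cD^2\phi)+\nabla\phi'c\nabla\phi\le\theta\operatorname{Tr}(aD^2\phi)+\Theta\nabla\phi'a\nabla\phi=\frac{\theta^2}{\Theta}\,\frac{\operatorname{Tr}(aD^2u)}{u}.\qquad\square
$$

**Proposition 3.1.** *We have $u_E^{\theta/\Theta}\in H_{\lambda_1\theta^2/\Theta}(E)$ and $\sqrt{w_E}\in H_{\theta/(2T)}(E)$.*

*Proof.* The first claim follows from (F1) and Lemma 3.1. For the second, $\eta=\sqrt{w_E}$ is concave, so every $c\ge\theta I$ satisfies

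$$
\tfrac12\operatorname{Tr}(cD^2\eta)\le\frac\theta2\Delta\eta\le\frac{\theta\,\Delta w_E}{4\eta}=-\frac{\theta}{2\eta}\le-\frac{\theta}{2T}\eta.\qquad\square
$$

For the known covariance $\theta I$, the optimal strategy of [17] is $\nabla\log u_E(X)$. The first strategy above is $\theta/\Theta$ times this one, so it is a fractional Kelly strategy in the sense of [22].

### 3.2. Relation between $\lambda^*(E)$, $\lambda_1(E)$ and $T(E)$

Take $\theta=1$, and place the origin at a maximum point of $w_E$. Fix $\varepsilon\in(0,1/4)$, and set

$$
S:=E\cap(-E),\qquad \delta:=\varepsilon^2T/4,\qquad U:=(1-4\varepsilon)E,\qquad U_1:=(1-\varepsilon)E.
$$

By convexity, $U+3\varepsilon S\subset U_1$ and $U_1+\varepsilon S\subset E$. Let $k$ be the density of $W_\delta$ on the event that $W_s\in\varepsilon S$ for all $s\le\delta$, and let $m:=\int k$.

**Lemma 3.2.** *We have $m\ge1/2$. Moreover $k=j\gamma_\delta$, where $j$ is even, log-concave and zero outside $\varepsilon S$.*

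*Proof.* Let $\tau$ be the exit time of $W$ from $E$. The Markov property gives $T=w_E(0)\le t+T\,\mathbb P[\tau>t]$, so $\mathbb P[\tau\le T/4]\le1/4$. By symmetry the same bound holds for $-E$. Hence $W$ stays in $S$ until time $T/4$ with probability at least $1/2$, and scaling gives $m\ge1/2$.

If $b$ is a Brownian bridge on $[0,\delta]$, then $j(z)=\mathbb P[\,b_s+sz/\delta\in\varepsilon S\text{ for all }s\le\delta\,]$. This constraint is symmetric and jointly convex in $(z,b)$, and the law of $b$ is symmetric and log-concave. The properties of $j$ follow. $\square$

Now let $\eta\in H_\lambda(E)$ be positive and of class $C^2$ on a neighborhood of $\bar E$. Define

$$
\tilde\eta(y):=\int\eta(y+z)k(z)\,dz\quad(y\in U_1),\qquad \kappa:=\frac{\sqrt\varepsilon}{4}\,e^{\lambda\delta}.
$$

The next lemma is the only place where covariance uncertainty is used. The cost of a displacement involves $K-1$ and no dimensional factor.

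**Lemma 3.3.** *If $y\in U_1$ and $2x-y\in U_1$, then*

$$
\eta(x)\ge\kappa\exp\Big(-\frac{(1+\varepsilon)|x-y|^2}{2(K-1)\delta}\Big)\tilde\eta(y).\tag{3.1}
$$

*Proof.* Let $N$ be a Brownian motion on the line through $x$ and $y$, independent of $W$, with variance rate $K-1$. Start it at $x$ and stop it when it reaches $y$ or $2x-y$. If $x=y$, take $N\equiv x$.

The covariance rate of $N+W$ lies in $[I,KI]$, and $N+W$ stays in $E$ before the exit time $\sigma$ of $W$ from $\varepsilon S$. By (2.1), the process $e^{\lambda t}\eta(N_t+W_t)$ stopped at $\sigma$ is a nonnegative supermartingale. Keeping only the event $\{\sigma>\delta,\ N_\delta=y\}$, we get

$$
\eta(x)\ge e^{\lambda\delta}\,\mathbb P[N_\delta=y]\,\tilde\eta(y).
$$

Put $s=|x-y|/\sqrt{(K-1)\delta}$, and let $G$ be a standard normal variable. The process $N$ has stopped by time $\delta$ with probability at least $\mathbb P[|G|\ge s]$, and its two endpoints are equally likely. Computing the Gaussian tail in planar polar coordinates,

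$$
\mathbb P[N_\delta=y]\ge\mathbb P[G\ge s]=\frac1\pi\int_0^{\pi/2}e^{-s^2/(2\cos^2t)}\,dt\ge\frac{\arctan\sqrt\varepsilon}{\pi}\,e^{-(1+\varepsilon)s^2/2}.
$$

Since $\arctan\sqrt\varepsilon\ge\pi\sqrt\varepsilon/4$, this proves (3.1). $\square$

We next turn (3.1) into a linear inequality for a power of $\tilde\eta$. The use of (F2) to absorb a quadratic cost into a Gaussian density follows Maurey [25].

**Lemma 3.4.** *Let $\alpha:=(1+\varepsilon)/(K+\varepsilon)$ and $v:=\tilde\eta^{1/\alpha}$. Then*

$$
\int_U k(x-y)v(x)\,dx\le(\kappa m^{1-\alpha})^{-1/\alpha}\,v(y)\qquad\text{for all }y\in U.\tag{3.2}
$$

*Proof.* Fix $y\in U$. Take $z_1,z_2\in\varepsilon S$ with $y+z_1\in U$, and let $z=\alpha z_1+(1-\alpha)z_2$. Then

$$
2(y+z)-(y+z_1)=y+2z-z_1\in U+3\varepsilon S\subset U_1,
$$

so Lemma 3.3 applies to the points $y+z$ and $y+z_1$. Their distance is $(1-\alpha)|z_1-z_2|$. Our choice of $\alpha$ gives $(1+\varepsilon)(1-\alpha)/(K-1)=\alpha$. Therefore

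$$
\eta(y+z)\ge\kappa\,e^{-\alpha(1-\alpha)|z_1-z_2|^2/(2\delta)}\,v(y+z_1)^\alpha.
$$

On the other hand, Lemma 3.2 and the formula for $\gamma_\delta$ give

$$
k(z)\ge e^{\alpha(1-\alpha)|z_1-z_2|^2/(2\delta)}\,k(z_1)^\alpha k(z_2)^{1-\alpha}.
$$

When we multiply these inequalities, the exponentials cancel. Hence (F2) applies to

$$
f_0=\kappa^{-1}\eta(y+\cdot)\,k,\qquad f_1=(1_Uv)(y+\cdot)\,k,\qquad f_2=k,
$$

all taken to be zero outside $\varepsilon S$. It yields $\kappa^{-1}v(y)^\alpha\ge(\int f_1)^\alpha m^{1-\alpha}$, which is (3.2). $\square$

**Proposition 3.2.** *For all $0<\theta<\Theta$ and $\varepsilon\in(0,1/4)$,*

$$
\lambda^*(E)\le\frac{1+\varepsilon}{(1-4\varepsilon)^2}\,\frac{\theta^2}{\Theta}\lambda_1(E)+\frac{2\log(64/\varepsilon)}{\varepsilon^2}\,\frac{\theta}{T(E)}.\tag{3.3}
$$

*Proof.* Take $\theta=1$ and $\eta\in H_\lambda(E)$. For $r<1$, the function $\eta(r\,\cdot)$ belongs to $H_{r^2\lambda}(E/r)$. Letting $r\uparrow1$ at the end, we may assume that $\eta$ is positive and $C^2$ near $\bar E$. Let $u=u_U$, extended by zero, and consider

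$$
\mathcal I:=\iint u(x)u(y)k(x-y)\,dx\,dy.
$$

*Step 1: An upper bound for $\mathcal I$.* On $U\times U$,

$$
2u(x)u(y)\le u(y)^2\frac{v(x)}{v(y)}+u(x)^2\frac{v(y)}{v(x)}.
$$

Since $k$ is even, (3.2) gives $\mathcal I\le(\kappa m^{1-\alpha})^{-1/\alpha}$.

*Step 2: A lower bound for $\mathcal I$.* The function $q(z)=\int u(y)u(y+z)\,dy$ is even, whether or not $E$ is symmetric. It is log-concave by (F1) and (F2). By (F3),

$$
\mathcal I=\int q\,j\,\gamma_\delta\ge m\int q\,\gamma_\delta\ge m\,e^{-\delta\lambda_1(U)}.
$$

The last inequality holds because $\gamma_\delta(x-y)$ dominates the Dirichlet heat kernel of $U$.

Together, the two steps give $\kappa m\le e^{\alpha\delta\lambda_1(U)}$. Since $m\ge1/2$,

$$
\lambda\le\alpha\lambda_1(U)+\delta^{-1}\log(8/\sqrt\varepsilon).
$$

It remains to substitute $\alpha\le(1+\varepsilon)/K$, $\lambda_1(U)=(1-4\varepsilon)^{-2}\lambda_1(E)$ and $\delta=\varepsilon^2T/4$. $\square$

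**Theorem 3.1.** *Let $E\subset\mathbb R^d$ be a bounded convex domain, let $0<\theta<\Theta$ be constant bounds, and put*

$$
M:=\max\Big\{\frac{\theta^2}{\Theta}\lambda_1(E),\ \frac{\theta}{2T(E)}\Big\}.
$$

*Then $M\le\lambda^*(E)\le610\,M$. One of the two strategies generated by $u_E^{\theta/\Theta}$ and $\sqrt{w_E}$ has growth rate at least $M$ under every $\mathbb P\in\Pi$.*

*Proof.* The lower bound and the last statement follow from Proposition 3.1 and (2.3). For the upper bound, take $\varepsilon=1/5$ in (3.3). The two coefficients become $30$ and $50\log320<290$. $\square$

We have not tried to optimize the constant $610$. Neither constant in the lower bound can be improved, by Theorems 3.2 and 3.3.

### 3.3. Large markets

The product $\lambda_1T$ is invariant under dilations, and it acts as the effective number of assets. It is at least $\pi^2/8$ for convex domains [26], and at most $d/8+C\sqrt d$ [3, 31]. The following lemma shows that it is large unless $E$ is very flat.

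**Lemma 3.5.** *Let $r$ be the inradius of $E$, and let $R$ be the radius of a ball with the volume of $E$. Then*

$$
\lambda_1T\ge\frac{r\sqrt{\lambda_1}}{4\sqrt8}\ge\frac{d\,r}{32R}.
$$

*Proof.* Center a largest inscribed ball at the origin. Every point of $E/2$ is at distance at least $r/2$ from $\partial E$. As $\sqrt{w_E}$ is positive and concave, $|\nabla w_E|\le4w_E/r\le4T/r$ on $E/2$. Let $u=u_{E/2}$, so that $\int|\nabla u|^2=8\lambda_1$. Then

$$
1=-\tfrac12\int u^2\Delta w_E=\int u\,\nabla u\cdot\nabla w_E\le\frac{4T}{r}\sqrt{8\lambda_1}.
$$

This is the first inequality. For the second, use the Faber–Krahn inequality and the bound $\lambda_1\ge d^2/(8R^2)$ for a ball of radius $R$. $\square$

**Theorem 3.2.** *Let the bounds $0<\theta<\Theta$ be constant.*

(i) *Let $E$ be a bounded convex domain with $\nu:=(\theta/\Theta)\lambda_1(E)T(E)\ge2$. Then*

$$
1\le\frac{\lambda^*(E)}{(\theta^2/\Theta)\lambda_1(E)}\le1+C\Big(\frac{\log\nu}{\nu}\Big)^{1/3}.
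$$

*In particular, the strategy $(\theta/\Theta)\nabla\log u_E(X)$ is asymptotically optimal as $\nu\to\infty$.*

(ii) *Along a sequence of bounded convex domains, $\lambda^*\sim(\theta^2/\Theta)\lambda_1$ holds for every fixed pair $\theta<\Theta$ if and only if $\lambda_1T\to\infty$.*

(iii) *The condition in* (ii) *holds if $d\to\infty$ and the domains are in John position, that is, their inscribed ellipsoids of maximal volume are balls.*

*Proof.* For (i), take $\varepsilon=\min\{1/5,(\nu^{-1}\log\nu)^{1/3}\}$ in (3.3). This also proves sufficiency in (ii).

Conversely, the ratio in (i) is always at least $K/(2\lambda_1T)$, by Proposition 3.1. If it tends to $1$ for every $K$, then $\liminf\lambda_1T\ge K/2$ for every $K$.

In John position, Ball's volume ratio theorem [2] gives $R\le C\sqrt d\,r$. Lemma 3.5 then gives $\lambda_1T\ge\sqrt d/C$, which proves (iii). $\square$

### 3.4. Removing the upper bound on the covariance

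The rate $\lambda^*(E)$ is nonincreasing in $\Theta$. Let $\lambda^\infty(E)$ be its limit as $\Theta\to\infty$, with $\theta$ fixed.

**Lemma 3.6.** *Let $\theta=1$. Then $\lambda^\infty(E)$ is the supremum of the $\lambda$ for which some positive concave function $\eta$ on $E$ satisfies*

$$
\tfrac12\Delta\eta+\lambda\eta\le0\tag{3.4}
$$

*in the sense of distributions. The supremum is unchanged if $\eta$ is required to be positive and $C^2$ on a neighborhood of $\bar E$.*

*Proof.* Mollification followed by a slight dilation proves the last statement. A positive concave $C^2$ solution of (3.4) belongs to $H_\lambda(E)$ for every $K$, so the supremum is at most $\lambda^\infty$.

Conversely, let $0<\lambda<\lambda^\infty$. For each $K$, choose $\eta_K\in H_\lambda(E)$ with integral $1$ over a fixed closed ball in $E$. These functions are positive and superharmonic, so along some sequence $K\to\infty$ they converge in $L^1_{\rm loc}$ [14, Theorem 4.1.9]. The limit $\eta\ge0$ is nonzero and satisfies (3.4).

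For each unit vector $e$, (2.1) gives $\partial_{ee}\eta_K\le-\Delta\eta_K/(K-1)$. In the limit, $\partial_{ee}\eta\le0$ in distributions. Thus $\eta$ is concave, and therefore positive. $\square$

A concave generating function works for all $c\ge\theta I$ at once. Hence $\lambda^\infty$ is also the robust growth rate when only the lower bound on the covariance is known.

**Theorem 3.3.** *For every bounded convex domain $E$ and every constant $\theta>0$,*

$$
\frac{\theta}{2T(E)}\le\lambda^\infty(E)\le\frac{2\theta}{T(E)}.
$$

*As $d\to\infty$, the quantity $\lambda^\infty T/\theta$ tends to $1/2$ for cubes and to $2$ for balls.*

*Proof.* The lower bound is contained in Proposition 3.1. For the upper bound, let $\theta=1$, and let $\eta$ be a positive concave solution of (3.4) that is $C^2$ near $\bar E$. Then $\phi=\log\eta$ satisfies $\frac12\Delta\phi\le-\lambda$.

Place the origin at a maximum point of $w_E$, and let $\xi\in\partial E$ be the exit position of $W$. By scaling, $W$ leaves $sE$ at a point distributed as $s\xi$, after an expected time $s^2T$. For $0<s<t<1$, Itô's formula between the exit times of $sE$ and $tE$ gives

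$$
\mathbb E\,\phi(t\xi)-\mathbb E\,\phi(s\xi)\le-\lambda T(t^2-s^2).
$$

Concavity and positivity of $\eta$ along the segment from $s\xi$ to $\xi$ give $\eta(t\xi)\ge\frac{1-t}{1-s}\,\eta(s\xi)$. Therefore

$$
\lambda T(t^2-s^2)\le\log\frac{1-s}{1-t}.
$$

Take $s=1/2$, divide by $t-s$ and let $t\downarrow s$. We obtain $\lambda T\le2$, and Lemma 3.6 gives the upper bound. The two limits are computed in Appendix B. $\square$

**Remark 3.1.** For $d\ge2$, uniformly in all parameters, $\lambda^*$ is of order $\theta(d^2/K+d)$ on the unit ball and of order $\theta(d/K+\log d)$ on $(-1,1)^d$. On the cube, a known covariance $\theta I$ gives the rate $\theta\pi^2d/8$. Knowing only that $c\ge\theta I$ reduces this to $(1+o(1))\,\theta\log d$.

## 4. The decoupling result

We return to an arbitrary domain and arbitrary bounds satisfying Assumption 2.1. In (2.2), one matrix appears in both terms. We now compare this with the problem in which the two terms are maximized separately.

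For an open set $D$ and matrix fields $0<A\le B$ on $D$, let $\Lambda(D;A,B)$ be the supremum of the $\lambda$ for which some $\psi\in C^2(D)$ satisfies

$$
\tfrac12\operatorname{Tr}\big(c\,D^2\psi(y)\big)+\tfrac12\nabla\psi(y)'B(y)\nabla\psi(y)+\lambda\le0\quad\text{for all }y\in D,\ c\in[A(y),B(y)].\tag{4.1}
$$

### 4.1. Relation between $\lambda^*$ and $\Lambda$

Let $h>0$, and view $\mathbb R^d$ as a linear subspace of $\mathbb R^n$ for some $n\ge d$. Let $P$ be the orthogonal projection onto $\mathbb R^d$, and put $Q:=P([-h,h]^n)$. The basic case is $n=d$, where $Q$ is a cube.

**Theorem 4.1.** *Under Assumption 2.1, $\Lambda(E;\underline c,\bar c)\le\lambda^*(E)$. Conversely, suppose that $D+Q\subset E$ and that*

$$
\underline c(y+z)\le A(y)\le B(y)\le\bar c(y+z)\qquad\text{for all }y\in D,\ z\in Q.
$$

*Then*

$$
\lambda^*(E)\le\Lambda(D;A,B)+\frac{\pi^2}{8h^2}\sup_D\|B-A\|.\tag{4.2}
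$$

*Proof.* The first claim holds because (4.1) implies (2.2). For the second, let $\phi$ satisfy (2.2). We mollify $\phi$ against bounds that are valid throughout $y+Q$, as in Krylov's method of shaking the coefficients [20].

Let $Z$ have the density $\rho(z)=\prod_{i=1}^n h^{-1}\cos^2(\pi z_i/2h)$ on $[-h,h]^n$. Its score $Y=\nabla\log\rho(Z)$ has mean zero and covariance $(\pi/h)^2I$. Define $\psi(y):=\mathbb E\,\phi(y+PZ)$.

Fix $y\in D$ and $c\in[A(y),B(y)]$. Put

$$
p=\nabla\psi(y),\qquad G=B(y)-c,\qquad \xi=\frac{Gp}{\sqrt{p'Gp}},
$$

with $\xi=0$ if $p'Gp=0$. The Cauchy–Schwarz inequality gives $\xi\xi'\le G$. Hence $c+\xi\xi'$ is admissible at every point of $y+Q$, and $|\xi|^2\le\|B(y)-A(y)\|$. Also $p'(c+\xi\xi')p=p'B(y)p$.

Let $\zeta=\xi\cdot\nabla\phi(y+PZ)$. Apply (2.2) at $y+PZ$ with the matrix $c+\xi\xi'$, and take expectations. Using Jensen's inequality for the term $\nabla\phi'c\nabla\phi$, we find

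$$
\operatorname{Tr}\big(cD^2\psi(y)\big)+p'B(y)p+2\lambda\le-\mathbb E\,\partial_{\xi\xi}\phi(y+PZ)-\operatorname{Var}\zeta.
$$

Since $P\xi=\xi$ and $\rho$ vanishes on the boundary of the cube, integration by parts shows that the right side equals

$$
\operatorname{Cov}(\zeta,\xi\cdot Y)-\operatorname{Var}\zeta\le\tfrac14\operatorname{Var}(\xi\cdot Y)=\frac{\pi^2|\xi|^2}{4h^2}.
$$

Thus $\psi$ satisfies (4.1) with $\lambda$ reduced by the error term in (4.2). $\square$

### 4.2. Application

The error in (4.2) has no dimensional factor, while the rate typically grows with the number of assets. We first consider assets that share a local variance band.

**Theorem 4.2.** *Let $J$ be an open interval, and let $0<\theta<\Theta$ be locally Lipschitz functions on $J$. Take $E=J^d$, $\underline c(x)=\operatorname{diag}(\theta(x_i))$ and $\bar c(x)=\operatorname{diag}(\Theta(x_i))$. Put*

$$
\ell:=\inf_{0\ne f\in C_c^\infty(J)}\frac{\int(\theta/\Theta)\,(df/ds)^2\,ds}{2\int f^2/\theta\,ds}.
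$$

*Then $\lambda^*(J^d)\ge d\ell$ for every $d$, and $\lambda^*(J^d)/d\to\ell$. The rate $d\ell$ is guaranteed by a strategy of the form $\pi_i=q(X_i)$, with $q$ independent of $d$.*

*Proof.* We write dots for derivatives on $J$. By the definition of $\ell$ and Sturm–Liouville theory [13, Chapter XI], the equation $\frac{d}{ds}\big((\theta/\Theta)\dot u\big)+2\ell u/\theta=0$ has a positive solution on $J$. The function $q=(\theta/\Theta)\dot u/u$ is $C^1$ and solves

$$
\theta\dot q+\Theta q^2+2\ell=0.
$$

In particular $\dot q\le0$. If $\nabla\phi(x)=(q(x_i))_i$, then $D^2\phi$ is diagonal and nonpositive, so (2.2) holds with $\lambda=d\ell$.

For the upper bound, fix $f$ and an interval $J_0\Subset J$ containing its support. Let $\theta_h(s)$ be the maximum of $\theta$ on $[s-h,s+h]$, and let $\Theta_h(s)$ be the minimum of $\Theta$ there. For small $h$, Theorem 4.1 applies with $n=d$, $D=J_0^d$, $A=\operatorname{diag}(\theta_h(y_i))$ and $B=\operatorname{diag}(\Theta_h(y_i))$. Its error term is bounded in $d$.

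If $\psi$ satisfies (4.1), then

$$
\sum_i\big[\theta_h(y_i)\,\partial_{ii}\psi+\Theta_h(y_i)(\partial_i\psi)^2\big]+2\lambda\le0.
$$

Integrate this against the product probability density whose factors are proportional to $f^2/\theta_h$. In each variable, integration by parts and completing the square give

$$
\int\big[\partial_{ii}\psi+\beta\,(\partial_i\psi)^2\big]f^2\,dy_i\ge-\int\dot f^2/\beta\,dy_i\tag{4.3}
$$

for any positive continuous $\beta$. With $\beta=\Theta_h/\theta_h$, we obtain

$$
\Lambda(D;A,B)\le d\,\frac{\int(\theta_h/\Theta_h)\dot f^2}{2\int f^2/\theta_h}.
$$

Divide (4.2) by $d$, let $d\to\infty$ and then $h\to0$, and minimize over $f$. $\square$

**Remark 4.1.** For the Black–Scholes bounds $\theta_0s^2$ and $\Theta_0s^2$ on $(0,\infty)$, Hardy's inequality gives $\ell=\theta_0^2/(8\Theta_0)$. The strategy invests the fraction $\theta_0/(2\Theta_0)$ of wealth in each asset.

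Our second application concerns market weights. Let $E=\{x\in(0,1)^n:\sum_ix_i=1\}$, identified isometrically with a domain in $\mathbb R^{n-1}$. The volatility-stabilized market of Fernholz and Karatzas [12] has covariance $a(x)=\operatorname{diag}(x)-xx'$.

**Theorem 4.3.** *Fix constants $0<\theta<\Theta$, and take $\underline c=\theta a$ and $\bar c=\Theta a$ on this simplex. As $n\to\infty$,*

$$
\frac{\theta^2}{\Theta}\,\frac{n(n-1)}2\le\lambda^*(E)\le(1+o(1))\,\frac{\theta^2}{\Theta}\,\frac{n^2}{2}.
$$

*The lower bound holds for every $n\ge2$. It is guaranteed by the portfolio with weights $x_i+(\theta/\Theta)(1-nx_i)$.*

*Proof.* The function $u=\prod_ix_i$ is log-concave, and $\frac12\operatorname{Tr}(aD^2u)=-\frac12n(n-1)u$. Lemma 3.1 gives the lower bound, and $u^{\theta/\Theta}$ generates the stated weights.

*Step 1: Decoupling.* Choose $\varepsilon>0$ so small that $\theta_1:=(1+\varepsilon)\theta<\Theta_1:=(1-\varepsilon)\Theta$. Fix $L>1$, and set

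$$
D=\{y\in E:L^{-2}<ny_i<L^2\text{ for all }i\},\qquad h=\frac{\varepsilon}{2nL^2}.
$$

Let $Q$ be the projection of $[-h,h]^n$ onto $\{\sum_iz_i=0\}$. For $y\in D$ and $z\in Q$, we have $|z_i|\le2h<\varepsilon y_i$. Since $\xi'a(x)\xi=\min_t\sum_ix_i(\xi_i-t)^2$, it follows that

$$
(1-\varepsilon)a(y)\le a(y+z)\le(1+\varepsilon)a(y).
$$

Theorem 4.1 therefore applies with $A=\theta_1a$ and $B=\Theta_1a$. As $\|a\|\le L^2/n$ on $D$, its error term is $O(n)$ for fixed $\varepsilon$ and $L$.

*Step 2: Estimating $\Lambda$.* Let $\psi$ satisfy (4.1) with $\lambda\ge0$. For $s\in(1/L,L)^n$, put $\Sigma=\sum_is_i$ and $\Psi(s)=\psi(s/\Sigma)$, noting that $s/\Sigma\in D$. The chain rule gives

$$
\sum_is_i\,\partial_{ii}\Psi=\Sigma^{-1}\operatorname{Tr}(aD^2\psi),\qquad\sum_is_i(\partial_i\Psi)^2=\Sigma^{-1}\nabla\psi'a\nabla\psi.
$$

Hence

$$
\sum_is_i\big[\theta_1\partial_{ii}\Psi+\Theta_1(\partial_i\Psi)^2\big]+2\lambda/\Sigma\le0.
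$$

Take $f\in C_c^\infty(1/L,L)$ with $\int f(t)^2t^{-1}dt=1$, and integrate against the probability density $\prod_if(s_i)^2/s_i$. By Jensen's inequality, the mean of $1/\Sigma$ is at least $1/(n\int f^2)$. With (4.3), this yields

$$
2\lambda\le n^2\,\frac{\theta_1^2}{\Theta_1}\int f^2\int\dot f^2.
$$

The function $f_0(t)=te^{-t/2}$ has $\int f_0^2/t=1$, $\int f_0^2=2$ and $\int\dot f_0^2=1/2$. All three integrals can be approximated by those of a function in $C_c^\infty(0,\infty)$. Let $n\to\infty$ with $f$, $L$ and $\varepsilon$ fixed, and then let $f\to f_0$ and $\varepsilon\to0$. $\square$

## Appendix A: Proof of Proposition 2.1

We follow the plan of [4], using a partition of unity for the selection step. For $c\in\mathcal C$, write $L^c=\frac12\operatorname{Tr}(cD^2\,\cdot)$. Let $\lambda^{*,c}$ be the supremum of the $\lambda$ for which $L^cv+\lambda v\le0$ has a positive $C^2$ solution in $E$. This is the generalized principal eigenvalue of [27, Section 4.3].

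The proof of [17, Theorem 2.1] constructs laws in $\Pi$, each confined to a compact subset of $E$, whose optimal growth rates have upper bounds decreasing to $\lambda^{*,c}$. Together with (2.3), this gives

$$
\lambda^*(E)\le\sup_\pi\inf_{\mathbb P}g\le\inf_{\mathbb P}\sup_\pi g\le\inf_{c\in\mathcal C}\lambda^{*,c}.
$$

It remains to show that the last term is at most the first.

Let $F(x,M)=\frac12\max\{\operatorname{Tr}(cM):c\in[\underline c(x),\bar c(x)]\}$. This operator is convex and positively homogeneous in $M$, locally uniformly elliptic, and locally Lipschitz in $x$. Exhaust $E$ by smooth bounded domains $E_n\Subset E_{n+1}$. By [28] and the boundary regularity theorem of [30], there are decreasing numbers $\mu_n>0$ and functions $\eta_n\in C^2(\bar E_n)$ with

$$
F(x,D^2\eta_n)+\mu_n\eta_n=0\ \text{ and }\ \eta_n>0\ \text{ in }E_n,\qquad\eta_n=0\ \text{ on }\partial E_n.
$$

Normalize $\eta_n(x_0)=1$. By Harnack's inequality and interior $C^{2,\beta}$ estimates [10], a subsequence converges in $C^2_{\rm loc}(E)$ to a positive solution with eigenvalue $\lim\mu_n$. Thus $\lim\mu_n\le\lambda^*(E)$.

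Fix $n$ and $s\in(0,1)$. By Hopf's lemma, $\nabla\eta_n\ne0$ on $\partial E_n$. So there is $\delta>0$ such that

$$
s\eta_n^2+\tfrac s2\nabla\eta_n'\,\underline c\,\nabla\eta_n>\delta\eta_n\qquad\text{on }\bar E_n.
$$

Near each point of $E$, some constant matrix lies strictly between the bounds and satisfies $L^c\eta_n>-\mu_n\eta_n-\delta$ at the nearby points of $\bar E_n$. These conditions are convex in $c$. A partition of unity therefore produces $c\in\mathcal C$ satisfying this inequality on all of $\bar E_n$.

For $\zeta=\eta_n^{1+s}$, it follows that $L^c\zeta+(1+s)(\mu_n+s)\zeta>0$ in $E_n$. If $v>0$ and $L^cv+\lambda v\le0$ in $E$, then $\zeta/v$ attains its maximum inside $E_n$. At that point $L^c\zeta\le-\lambda\zeta$. Hence $\lambda^{*,c}\le(1+s)(\mu_n+s)$. Letting $s\to0$ and $n\to\infty$ completes the proof. $\square$

## Appendix B: Proof of the limits in Theorem 3.3

Take $\theta=1$.

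*Balls.* For the unit ball, $T=1/d$. If $d\ge2$, the concave function $\eta=1-|x|$ satisfies

$$
\tfrac12\Delta\eta=-\frac{d-1}{2|x|}\le-2(d-1)\,\eta
$$

in distributions. By Lemma 3.6, $\lambda^\infty T\ge2(d-1)/d$. With the upper bound already proved, $\lambda^\infty T\to2$.

*Cubes.* Let $E=(-1,1)^d$, and fix $\varepsilon\in(0,1/2)$. For $t=(1+\varepsilon)/(2\log d)$, the exit time $\tau$ satisfies

$$
\sup_x\mathbb P_x[\tau>t]\le\mathbb P\big[|W_t^1|<1\big]^d\to0,
$$

because $\mathbb P[|W^1_t|\ge1]=d^{-1/(1+\varepsilon)+o(1)}$. Since $T\le t+T\sup_x\mathbb P_x[\tau>t]$ and $\varepsilon$ is arbitrary, $T\le(1+o(1))/(2\log d)$.

Next, let $\eta=e^\phi$ be a positive concave solution of (3.4) that is $C^2$ near $\bar E$. Its tangent plane at $x$ is positive at the vertex $\operatorname{sgn}x$, so

$$
\nabla\phi(x)\cdot(x-\operatorname{sgn}x)\le1.
$$

Let $\mu=\log d/(1-2\varepsilon)$ and $\chi(s)=\min\{1,(1-|s|)/\varepsilon\}$. Let $f$ be the probability density on $(-1,1)$ proportional to $\chi(s)^2e^{\mu(1-|s|)^2}$. Then

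$$
\frac{\dot f}{2f}=\mu(s-\operatorname{sgn}s)+\frac{\dot\chi}{\chi}.
$$

Integrate $\lambda\le-\frac12\Delta\phi-\frac12|\nabla\phi|^2$ against $\prod_if(x_i)$. Integration by parts, the tangent plane bound and completing the square give

$$
\lambda\le\mu+\frac d2\int\Big(\frac{\dot\chi}{\chi}\Big)^2f\le\mu+\frac d2\cdot\frac{2\varepsilon^{-1}e^{\mu\varepsilon^2}}{2\varepsilon\,e^{\mu(1-\varepsilon)^2}}=\mu+\frac1{2\varepsilon^2}.
$$

Here the normalizing constant of $f$ was bounded below by its integral over $|s|\le\varepsilon$. Thus $\lambda^\infty\le(1+o(1))\log d$. Combining both estimates with $\lambda^\infty T\ge1/2$, we conclude that $\lambda^\infty T\to1/2$, $\lambda^\infty\sim\log d$ and $T\sim1/(2\log d)$. $\square$
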